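\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\fh}{\mathfrak{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\HB}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
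\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Arbitrary open sets in the classification of singular linear control systems on high-dimensional Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Heisenberg group and a singular drift on it with the following property. For every open set $U\subset\R$ there is a straight line of control vectors $Z_0+\tau Z_1$ such that the linear control system with one input $u\in[0,1]$ has a cylinder as a control set when $\tau\in U$, and has only one-point control sets when $\tau\notin U$. All these systems satisfy the Lie algebra rank condition, and under this condition only open sets can occur. For the symmetric range $[-1,1]$, we obtain the same arbitrary dependence for the question whether the control set of the identity meets a prescribed line. Both results hold for any number of parameters, with quadratic families and a group depending only on that number.
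\end{abstract}

\section{Introduction}

For a linear system on a Euclidean space, the basic controllability questions are answered by linear algebra. Kalman's rank test deals with inputs of both signs. When the input has to be nonnegative, the criterion of Saperstone and Yorke \cite{SY} and Brammer \cite{Br} adds a condition on the real eigenvalues.

Linear control systems (LCSs) were carried to matrix groups by Markus \cite{Ma} and to general Lie groups by Ayala and Tirao \cite{AT}. Jouan \cite{Jo} showed that, together with their projections to homogeneous spaces, they model the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. It is natural to ask how much of the finite algebraic theory survives in this setting.

Much of the work on this question concerns control sets, the maximal regions of approximate controllability. Suppose that zero is interior to the control range. On a solvable group there is at most one control set with nonempty interior \cite{ADZ,DS}. On a nilpotent group the Lie algebra rank condition (LARC) guarantees its existence if the derivation of the drift is invertible \cite{DR}. For \emph{singular} systems, whose derivation is not invertible, Da Silva, Duman and Rojas \cite{DDR} classified the one-input case on the three-dimensional Heisenberg group. They found either a cylinder or a continuum of one-point control sets. Which of the two occurs is decided by the ad-rank condition and by the trace and determinant of a $2\times2$ block $A$ of the derivation. They propose this classification as a basis for the study of nilpotent groups of higher dimension. For the higher Heisenberg groups and unrestricted inputs, Dath and Jouan \cite{DJ} had obtained several necessary and several sufficient conditions for controllability.

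In this paper we show that this programme meets a limit already on Heisenberg groups with one input. We follow two of the cases of \cite{DDR}, with $A$ now the block induced on the quotient by the center. Fix $d\geq1$. In each case the group depends only on $d$, while $U\subset\R^d$ is an \emph{arbitrary} open set.

In the case $\det A\neq0$ and $\tr A=0$ we take the one-sided range $[0,1]$, which is the boundary case of the assumption $u_*<0<u^*$ of \cite{DDR}. With the drift fixed as well, we find control vectors $Z_\tau$, quadratic in $\tau\in\R^d$ and affine if $d=1$, for which the LARC and the dichotomy of \cite{DDR} hold for every $\tau$. The cylinder occurs exactly for $\tau\in U$ (Theorem \ref{main1}). Under the LARC the existence of a control set with nonempty interior is an open condition, so this determines exactly which parameter sets are possible. The same systems with $u\in[0,\infty)$ are controllable exactly for $\tau\in U$. In particular, no finite list of polynomial invariants can play the role of the trace and the determinant, or of Brammer's test, and the dichotomy is undecidable.

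In the case $\det A=0$ and $\tr A\neq0$ we keep all the assumptions of \cite{DDR} except the dimension. The range is $[-1,1]$ and the ad-rank condition holds, so there is an open control set around the identity. We find a quadratic family of systems and of straight lines such that the control set meets the line exactly for $\tau\in U$ (Theorem \ref{main2}).

The lower bounds closest to ours concern complexity. Controllability is NP-hard for classes of nonlinear systems \cite{So,Ka}, and stability questions are undecidable for matrix products \cite{BT} and for linear model predictive control \cite{Lo}. Our statements are topological, and undecidability is one of their consequences. The proofs reduce both questions to the copositivity of a convolution kernel. Copositivity is co-NP-complete for matrices \cite{MK}, and its relevance to systems with nonnegative inputs is known, see \cite{Eb}. The kernels that come from Heisenberg groups are very rigid: they are scalar, they are finite sums of exponentials, and they have no term in $u^2$. The main work is to encode an arbitrary open set exactly within this class.

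We borrow the passage from a controllable fiber to a cylinder, and a quadratic change of coordinates, from \cite{DDR}. We also use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, the evaluation of polynomials by matrix products in the spirit of \cite{BHHKP}, and the mass-shifting argument of Motzkin and Straus \cite{MS}.

\section{Preliminaries}

This section collects the general facts on control sets that we need.

\subsection{Control-affine systems and control sets}

Consider a system $\dot x=f_0(x)+uf_1(x)$ with smooth vector fields, whose solutions $\varphi(t,x,u)$ exist for all times. Controls are piecewise constant and take values in $\Omega=[u_*,u^*]$, where $u_*\leq0<u^*$. We write $\OC^+(x)$ for the set of points reachable from $x$, and $\OC^-(x)$ for the set of points from which $x$ is reachable. The LARC holds if the Lie algebra generated by $f_0,f_1$ spans every tangent space.

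\begin{definition}\label{cs}
A control set is a nonempty set $\CC$ that is maximal with the following properties:
\begin{itemize}
\item[(1)] for each $x\in\CC$, some control keeps $\varphi(t,x,u)$ in $\CC$ for all $t\geq0$;
\item[(2)] $\CC\subset\overline{\OC^+(x)}$ for each $x\in\CC$.
\end{itemize}
\end{definition}

We use the following facts from \cite[Chapter 3]{CK}. Every nonempty set with properties (1) and (2) lies in a control set. Under the LARC, a point $x$ is interior to a control set if and only if $x\in\inner\OC^+(x)$. In that case $\OC^\pm(x)$ are open, the control set is $\overline{\OC^+(x)}\cap\OC^-(x)$, and each of its points can be steered to $x$.

The next lemma is a standard form of the robustness of control sets.

\begin{lemma}\label{open}
Let $\Sigma_\tau$, $\tau\in\R^d$, be systems that satisfy the LARC and depend continuously on $\tau$ in the $C^1$ topology on compact sets. Then the set of $\tau$ for which $\Sigma_\tau$ has a control set with nonempty interior is open.
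\end{lemma}

\begin{proof}
Let $x$ be interior to a control set $\CC$ of $\Sigma_{\tau_0}$. By Krener's construction \cite{Kr}, there is a finite sequence of constant controls, applied from $x$, for which the endpoint is a local diffeomorphism of the durations at some small positive values. The endpoint lies in $\CC$, so we can append a control returning it to $x$. For $\tau$ near $\tau_0$, the image of the perturbed map still contains a neighborhood of $x$. Hence $x\in\inner\OC^+(x)$ for $\Sigma_\tau$.
\end{proof}

\subsection{Euclidean linear systems}

A system $\dot\vv=A\vv+u\zeta$ that satisfies the Kalman condition has a unique control set with nonempty interior if $u_*<0$, see \cite[Chapter 3]{CK}. If $A$ is invertible, the same holds for $u_*=0$, by a shift of the control and of the state. We also need a special case of the results of \cite{SY,Br}.

\begin{proposition}\label{brammer}
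Suppose that $A$ has simple eigenvalues and that $(A,\zeta)$ satisfies the Kalman condition. Assume that $u_*<0$ or that $A$ has no real eigenvalue. Then $\OC^\pm(0)$ are neighborhoods of the origin. If in addition no eigenvalue has negative real part, then $\OC^+(0)$ is the whole space.
\end{proposition}

\begin{proof}
The set $\OC^+(0)$ is convex, and the supremum on it of a linear functional $l\neq0$ is $\int_0^\infty\max_{u\in\Omega}u\,l(\rme^{At}\zeta)\,dt$. We have $l(\rme^{At}\zeta)=\rme^{\sigma t}(\psi(t)+o(1))$, where $\sigma$ is the real part of an eigenvalue and $\psi$ is a nonzero trigonometric sum. The mean of $\psi$ is zero if $A$ has no real eigenvalue. So the supremum is positive, and it is infinite if $\sigma\geq0$. For $\OC^-(0)$, reverse the time.
\end{proof}

\section{Linear control systems on Heisenberg groups}

Let $\omega$ be a symplectic form on $\R^{2n}$. The Heisenberg group $\HB$ of dimension $2n+1$ is $\R^{2n}\times\R$ with the product
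$$(\vv_1,z_1)*(\vv_2,z_2)=\left(\vv_1+\vv_2,\ z_1+z_2+\tfrac12\omega(\vv_1,\vv_2)\right).$$
We denote its identity by $e$ and its Lie algebra by $\fh$. The derivations of $\fh$ are the maps $\DC(\vv,z)=(A\vv,\eta(\vv)+\lambda z)$, where $\eta$ is a linear form and $\omega(A\cdot,\cdot)+\omega(\cdot,A\cdot)=\lambda\omega$. In particular $\tr A=n\lambda$. The one-input LCS with derivation $\DC$ and control vector $Z=(\zeta,\alpha)$ is
\begin{equation}\label{lcs}
\dot\vv=A\vv+u\zeta,\qquad \dot z=\lambda z+\eta(\vv)+u\alpha+\tfrac u2\,\omega(\vv,\zeta).
\end{equation}
It satisfies the LARC if $(A,\zeta)$ satisfies the Kalman condition, since the vectors $\DC^kZ$ then generate $\fh$. It satisfies the \emph{ad-rank condition} if these vectors span $\fh$, that is, if the linearization at $e$ is controllable. If moreover $u_*<0$, then $\OC^\pm(e)$ are neighborhoods of $e$.

\subsection{Kernels and loops}

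A \emph{configuration} is a finite family of distinct points $t_i\in\R$ with masses $a_i>0$. Let $K$ be a bounded even function. The \emph{energy} of a configuration is $\sum_{i,j}K(t_i-t_j)a_ia_j$, and the energy of $g\in L^1(\R)$ is
$$J_K(g)=\iint K(t-s)g(t)g(s)\,dt\,ds.$$
A continuous $K$ is \emph{copositive} if every configuration has nonnegative energy. By approximation, this holds if and only if $J_K(g)\geq0$ for all $g\geq0$. We call $K$ \emph{strictly copositive} if
$$J_K(g)\geq J_*(g):=\iint_{|t-s|\leq1/2}(t-s)^2g(t)g(s)\,dt\,ds\qquad\mbox{for all }g\geq0.$$
If $0\leq g\leq1$ has integral $m$ over an interval of length $1/2$, then
\begin{equation}\label{variance}
J_*(g)\geq m^4/6,
\end{equation}
because the variance of a density bounded by $1/m$ is at least $m^2/12$.

An \emph{exponential kernel} is a function
$$K(t)=\sum_{\mu\in\Theta}R_\mu\rme^{-\mu|t|},\qquad R_{\bar\mu}=\overline{R_\mu}\neq0,$$
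where $\Theta$ is a finite subset of the open right half-plane, closed under conjugation. To such a kernel we attach the following data. Let $V=\{p\in\mathbb C^\Theta:p_{\bar\mu}=\overline{p_\mu}\}$. This real vector space carries the nondegenerate real form $p\cdot q=\sum p_\mu q_\mu$, for which $F=\operatorname{diag}(\mu)$ is symmetric. Choose $b,c\in V$ with $b_\mu c_\mu=R_\mu$, and a number $\gamma\geq0$. On $V\times V$, with $\vv=(p,q)$, put
\begin{equation}\label{data}
\omega(\vv_1,\vv_2)=p_1\cdot q_2-q_1\cdot p_2,\quad A=\begin{pmatrix}\gamma-F&0\\0&\gamma+F\end{pmatrix},\quad\lambda=2\gamma,\quad\zeta=(b,c).
\end{equation}
For any $\eta$ and $\alpha$ this defines an LCS on a Heisenberg group. The eigenvalues $\gamma\pm\mu$ of $A$ are simple and no coordinate of $\zeta$ vanishes, so the Kalman condition and the LARC hold. Note that $c\cdot\rme^{-Ft}b=K(t)$ for $t\geq0$.

A prime will denote the components indexed by the nonreal $\mu$. Consider
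\begin{equation}\label{prime}
\dot p'=(\gamma-F)p'+fb',\qquad\dot q'=(\gamma+F)q'+fc'.
\end{equation}
A \emph{loop} is a piecewise constant function $f:[0,\infty)\to[0,1]$ of bounded support that steers the origin of (\ref{prime}) to itself. Functions on $[0,\infty)$ are extended by zero to $\R$.

\begin{lemma}\label{loops}
If $K(0)>0$ and $K$ is not copositive, there are loops $f_+,f_-$ with $\pm J_K(\rme^{-\gamma t}f_\pm)>0$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the convex cone of functions $g=\rme^{-\gamma t}f$, where $f\geq0$ is piecewise constant with bounded support in $\R$. It is invariant under translations. Put
$$I(g)=\left(\int\rme^{Ft}b'g(t)\,dt,\ \int\rme^{-Ft}c'g(t)\,dt\right).$$
If $f$ is supported in $[0,\infty)$, it steers $-I(g)$ to the origin of (\ref{prime}). By Proposition \ref{brammer}, the cone $I(\mathcal G)$ is the whole space. Choosing preimages of a basis and of its negative, we see that each vector $\mathbf x$ equals $I(g)$ for some $g\in\mathcal G$ with $\|g\|_1\leq C|\mathbf x|$.

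There are configurations with energy of either sign. Replacing their points by narrow pulses, we get $g_0\in\mathcal G$ with $J_K(g_0)$ of the desired sign. Write $I(g_0)=(I_1,I_2)$. For $s>0$ choose $g_1,g_2\in\mathcal G$ as above with
$$I(g_1)=(-\rme^{-Fs}I_1,0),\qquad I(g_2)=(0,-\rme^{-Fs}I_2).$$
Then $g=g_0+g_1(\cdot-s)+g_2(\cdot+s)$ satisfies $I(g)=0$, and $g\to g_0$ in $L^1$ as $s\to\infty$. For large $s$ its energy has the desired sign. A translation and a multiplication by a small constant make $\rme^{\gamma t}g$ a loop.
\end{proof}

\section{A family of exponential kernels}

Fix integers $r,D\geq1$. For $x\in\N_0^r$, let $\xi(x)\in\R^\Xi$ be the vector of all monomials in $x$ of degree at most $D$, including the constant $1$. Put
$$\Gamma=\{t\,\xi(x):t\geq0,\ x\in\N_0^r\}.$$
We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the $\ell^2$ norm. A quadratic form $T$ on $\R^\Xi$ is called \emph{safe} if its norm is at most $1$ and
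$$T(\xi)\geq-\dist(\xi,\Gamma)^2\qquad\mbox{for all }\xi\in\R^\Xi.$$
In this section $C$ denotes positive constants that depend only on $r$ and $D$. Our goal is the following result.

\begin{theorem}\label{kernel}
There are a finite set $\Theta$ of nonreal numbers with positive real part, a nonzero even trigonometric polynomial $W\geq0$, and real functions
$$K_T(t)=\sum_{\mu\in\Theta}R_\mu(T)\rme^{-\mu|t|}$$
depending affinely on the quadratic form $T$, such that $K_T(0)>0$, $R_\mu(0)\neq0$ for all $\mu\in\Theta$, and:
\begin{itemize}
\item[(1)] if $T$ is safe, then $K_T$ is strictly copositive;
\item[(2)] if $T$ is negative at some point of $\Gamma$, then some configuration with $W(t_i-t_j)=0$ for all $i,j$ has negative energy for $K_T$.
\end{itemize}
\end{theorem}

We first solve the problem for vector-valued sequences. We then give the coefficients the shape of an exponential sum, and finally pass to a scalar kernel on the line.

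\subsection{A quadratic form on sequences}

We consider forms $Q(w)=\sum_{k,l}\langle w_k,Q(k-l)w_l\rangle$ on sequences $w=(w_k)_{k\in\Z}$ of vectors, where $Q(-n)=Q(n)^\top$. The \emph{symbol} of $Q$ is $\widehat Q(z)=\sum_nQ(n)z^n$. The notation $w\geq0$ means that $w$ is finitely supported and has nonnegative coordinates.

By the binomial theorem, $\xi(x+e_i)=U_i\xi(x)$ for matrices $U_i$ with nonnegative entries and unit diagonal. Fix an integer $B\geq2$ such that $|U_i\xi|\leq\frac B2|\xi|$ for all $i$ and $\xi$. Let $m(\cdot)$ denote the sum of the coordinates of a vector. For a sequence $w$ put $m_k=m(w_k)$ and
$$\delta_k(w)=(m_{k+1}-Bm_k)_++(m_k-Bm_{k+1})_+.$$
If $w\geq0$ and $I=[k,k+n]$, iteration gives
\begin{equation}\label{chain}
m_l\leq B^n\bigl(m_{l'}+\delta(I)\bigr)\quad\mbox{for }l,l'\in I,\qquad\mbox{where }\delta(I)=\sum_{j\in I}\delta_j(w).
\end{equation}

Consider the following \emph{moves}. Each has a variable of its own, a scalar $a$ or a vector $\xi\in\R^\Xi$, and has an input and an output in $\R\times\R^\Xi$:
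$$\begin{array}{l|l|l}
\mbox{move}&\mbox{input}&\mbox{output}\\\hline
\mbox{double}&(a,0)&(2a,0)\\
\mbox{halve}&(a,0)&(a/2,0)\\
\mbox{start}&(a,0)&(0,a\,\xi(0))\\
\mbox{step }i\quad(1\leq i\leq r)&(0,\xi)&(0,B^{-1}U_i\xi)\\
\mbox{test}&(0,\xi)&(m(\xi),0)
\end{array}$$
Let $w_k=(w_k^\iota)_\iota$ list the variables of all the moves $\iota$. Let $\In w_k$ and $\Out w_k$ be the sums of their inputs and of their outputs. Define
$$\varepsilon_k(w)=\In w_{k+1}-\Out w_k,\qquad\Pi(w)=\sum_k\|\varepsilon_k(w)\|^2+\sum_k\sum_{\iota\neq\iota'}m(w_k^\iota)\,m(w_k^{\iota'}).$$

\begin{lemma}\label{machine}
For a sufficiently large integer $\Lambda_1$, the forms
$$Q^1_T(w)=\Lambda_1\Pi(w)+\sum_kT(w_k^{\rm test})$$
have the following properties:
\begin{itemize}
\item[(1)] if $T$ is safe, then $Q^1_T(w)\geq\|\delta(w)\|^2$ for all $w\geq0$;
\item[(2)] if $T$ is negative at some point of $\Gamma$, then $Q^1_T(w)<0$ for some $w\geq0$.
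\end{itemize}
\end{lemma}

\begin{proof}
(1) For $w\geq0$ we have $|\In w_k|=m_k$ and $B^{-1}m_k\leq|\Out w_k|\leq Bm_k$. Hence $\delta_k\leq(B+1)|\varepsilon_k|$ and $\|\delta(w)\|^2\leq C\Pi(w)$. It remains to show that
\begin{equation}\label{near}
\sum_k\dist(w_k^{\rm test},\Gamma)^2\leq C\Pi(w).
\end{equation}
Let $\iota_k$ be a move of largest mass in $w_k$. Let $\hat w_k$ be obtained from $w_k$ by setting the variables of the other moves to zero. The second sum in $\Pi$ gives $\|w-\hat w\|^2\leq C\Pi(w)$, and so $\sum_k|\varepsilon_k(\hat w)|^2\leq C\Pi(w)$.

Let $\xi_k$ be the $\R^\Xi$ component of $\In\hat w_k$. Define $\xi_k^\circ\in\Gamma$ by $\xi_k^\circ=0$ to the left of the support of $w$, and
$$\xi^\circ_{k+1}=\begin{cases}B^{-1}U_i\xi_k^\circ&\mbox{if $\iota_k$ is step $i$},\\ w_k^{\rm start}\xi(0)&\mbox{if $\iota_k$ is start},\\0&\mbox{otherwise}.\end{cases}$$
Then $|\xi_{k+1}-\xi^\circ_{k+1}|\leq\frac12|\xi_k-\xi_k^\circ|+|\varepsilon_k(\hat w)|$, so $\sum_k|\xi_k-\xi_k^\circ|^2\leq C\Pi(w)$. Since $\hat w_k^{\rm test}$ is either $\xi_k$ or $0$, we obtain (\ref{near}).

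(2) Suppose that $T(\xi(x))<0$. Use one move at each time, with the output of the previous move as input. Begin with $a=2^{-j}$ and double $j$ times. Then start, make $x_i$ steps of each type $i$, test, and halve $j$ times. Only the first and the last $\varepsilon_k$ are nonzero, so $Q_T^1(w)=B^{-2|x|}T(\xi(x))+O(4^{-j})$. This is negative for large $j$.
\end{proof}

A nonzero exponential sum cannot vanish on an infinite arithmetic progression of times unless it vanishes at all its nonnegative terms. So the banded form $Q^1_T$ cannot be used directly. The next lemma gives it exponential tails. It also makes the diagonal entries equal, as a scalar kernel requires.

Put $\varrho=B^{-8}$. Call $k$ \emph{sparse} for $w$ if $w_k$ has at most two nonzero coordinates, and set
$$\EC(w)=\|\delta(w)\|^2+\sum_{k\ {\rm sparse}}\|w_k\|^2.$$

\begin{lemma}\label{tails}
There are forms $Q_T$ on sequences in some $\R^\nu$, affine in $T$, such that:
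\begin{itemize}
\item[(1)] $Q_T(n)=\sum_\rho E_\rho(T)\rho^n$ for $n\geq0$, where $\rho$ runs over five fixed numbers of modulus $\varrho$. All diagonal entries of $Q_T(n)$ equal $\Lambda_0\varrho^{|n|}$, for a constant $\Lambda_0>0$;
\item[(2)] if $T$ is safe, then $Q_T(w)\geq\EC(w)$ for all $w\geq0$;
\item[(3)] if $T$ is negative at some point of $\Gamma$, then $Q_T(w)<0$ for some $w\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ and $\Phi$ be the scalar convolution operators with symbols
$$H(z)=\sum_n\varrho^{|n|}z^n=\frac{1-\varrho^2}{(1-\varrho z)(1-\varrho/z)},\qquad\Phi(z)=z^{-2}+\varrho^4z^2.$$
On $\ell^2$ we have $H\geq1/3$, and $\Phi$ has an inverse with symbol $\phi(z)=z^2/(1+\varrho^4z^4)$. Double the variables and put
$$Q^2_T(w,w')=Q^1_T(w)-Q^1_T(v)+\Lambda_2\langle v,Hv\rangle,\qquad v=w-\Phi^{-1}w'.$$
With $E=\Lambda_2H-\widehat Q^1_T$, its symbol is
$$\begin{pmatrix}\Lambda_2H(z)&-E(z)\phi(z)\\-\phi(1/z)E(z)&\phi(1/z)E(z)\phi(z)\end{pmatrix}.$$
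Since $Q^1_T(n)=0$ for $|n|\geq2$, we have $E=O(z)$ at infinity, while $\phi(z)$ and $\phi(1/z)$ are $O(z^{-2})$. Thus the symbol vanishes at infinity. Its poles outside the unit disc are simple, and they lie among $1/\varrho$ and the four roots of $1+\varrho^4z^4$. By the residue theorem, $Q^2_T(n)$ has the form stated in (1) for all $n\geq0$.

Choose $\Lambda_2$ so that $Q^2_T(w,w')\geq Q_T^1(w)+\|v\|^2$ for all $T$ of norm at most $1$. The mass sequence of $(w,w')$ is $(1+\Phi)m(w)-\Phi m(v)$. As a function of the mass sequence, $\delta$ is sublinear and commutes with shifts, and $\Phi$ has nonnegative coefficients. Therefore $\|\delta(w,w')\|\leq C(\|\delta(w)\|+\|v\|)$. For safe $T$ and $(w,w')\geq0$, Lemma \ref{machine} now gives
$$Q^2_T(w,w')\geq C^{-1}\|\delta(w,w')\|^2.$$
Also, $Q^2_T(w,\Phi w)=Q^1_T(w)$, and $\Phi w\geq0$ if $w\geq0$.

Next take three copies $w^1,w^2,w^3$ of all the variables of $Q_T^2$, and put
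$$Q_T(w^1,w^2,w^3)=\sum_aQ_T^2(w^a)+\sum_{a<b}Q_T^3(w^a-w^b),\qquad\widehat Q^3_T=\Lambda_3H-\tfrac12\operatorname{diag}\widehat Q_T^2.$$
Here $\Lambda_3$ is so large that $Q^3_T\geq\|\cdot\|^2$ for $T$ of norm at most $1$. Every diagonal entry of $\widehat Q_T$ equals $2\Lambda_3H$, which proves (1). Three equal copies prove (3).

If $k$ is sparse, each variable vanishes at time $k$ in at least one of its copies. Hence $\|w_k\|^2\leq\sum_{a<b}\|w_k^a-w_k^b\|^2$. Together with the sublinearity of $\delta$, this gives $Q_T\geq C^{-1}\EC$ on nonnegative sequences for safe $T$. Multiplying $Q_T$ by a constant, we get (2).
\end{proof}

\subsection{Passing to the real line}

Put
$$S=\{7,7^2,\dots,7^\nu\},\qquad N=7^{\nu+1},\qquad\Delta=S-S+N\Z.$$
If $\sum_ac_a7^a\equiv0\pmod N$ with integers satisfying $\sum|c_a|\leq6$, then all $c_a$ vanish, as one sees from the smallest index with $c_a\neq0$.

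A \emph{grid} is a set of the form $\{n_0+\epsilon(kN+7^a):k\in\Z,\ 1\leq a\leq\nu\}$, with $n_0\in\Z$ and $\epsilon=\pm1$. The points with a given $k$ form its $k$th \emph{cell}, which has diameter less than $N$.

\begin{lemma}\label{grids}
A set $X\subset\Z$ with $X-X\subset\Delta$ lies in a grid. Two grids that share three residue classes modulo $N$ are equal.
\end{lemma}

\begin{proof}
We may assume that $0\in X$. Each nonzero class of $X$ is that of $7^a-7^b$ for a unique pair $(a,b)$ with $a\neq b$. If $(a,b)$ and $(a',b')$ both occur, the difference of their classes lies in $\Delta$. By the observation above, this forces $a=a'$ or $b=b'$. Hence all the pairs have the same first entry, or all have the same second entry. So $X$ lies in $7^a-S+N\Z$ or in $S-7^b+N\Z$. These sets are all the grids through $0$, and two distinct nonzero classes lie in at most one of them.
\end{proof}

Define an even function on $\Delta$ by $k_T(nN+7^a-7^b)=Q_T(n)_{ab}$. It is well defined because the diagonal entries of $Q_T(n)$ agree. A configuration on a grid determines a sequence $w\geq0$, where $w_k$ lists the masses in the $k$th cell. Its energy for $k_T$ is $Q_T(w)$.

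Let $\kappa>0$ be given by $\rme^{-\kappa N}=\varrho$, and put
$$W(t)=\prod_{j\in\Delta\cap[0,N)}\sin^2\frac{\pi(t-j)}N.$$
This is an even trigonometric polynomial, and for some $c_0>0$,
$$c_0\dist(t,\Delta)^2\leq W(t)\leq C\dist(t,\Delta)^2.$$
Let $\omega_W$ be its largest frequency.

We now interpolate $k_T$. By Lemma \ref{tails}(1), on the nonnegative elements of the class $j+N\Z\subset\Delta$, the function $k_T$ agrees with a real exponential sum $f_j$ whose exponents have real part $-\kappa$. Put
$$\chi(t)=\frac1N\sum_{l=0}^{N-1}\cos\frac{2\pi lt}N,\qquad f(t)=\sum_{j\in\Delta\cap[0,N)}f_j(t)\chi(t-j),$$
$$\widetilde K_T(t)=\left(f(t)-\frac{\sin2\pi t}{2\pi}f'(t)\right)\cos(2\pi n_*t)\qquad(t\geq0),$$
and extend $\widetilde K_T$ evenly. We take the integer $n_*$ so large that $\widetilde K_T$ is a combination of functions $\rme^{-\mu|t|}$, with $\mu$ in a fixed set $\Theta_0$ on which $\operatorname{Re}\mu=\kappa$ and $|\operatorname{Im}\mu|>\omega_W$. The coefficients are affine in $T$.

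By construction $\widetilde K_T=k_T$ on $\Delta$, and $\widetilde K_T'=0$ on $\Z$. In particular $\widetilde K_T$ is $C^2$ on $\R$. For $T$ of norm at most $1$ we have
$$|\widetilde K_T(t)|+|\widetilde K_T''(t)|\leq C\rme^{-\kappa|t|}.$$

The next proposition is the main estimate of the paper. It allows $G$ to be negative at large distances, which is what will let us avoid real exponents.

\begin{proposition}\label{estimate}
There are $L,M\geq1$ with the following property. Let $T$ be safe, and let $G$ be a bounded continuous even function such that
$$G(t)\geq M\ \mbox{ for }|t|\leq3L,\qquad G(t)\geq-\rme^{-\kappa|t|}\ \mbox{ for all }t.$$
Then $K=\widetilde K_T+GW$ is copositive.
\end{proposition}

\begin{proof}
Let $\ell\geq N$ be an integer and put $L=2N+2\ell^2$. We shall choose $\ell$ and then $M$, and no constant $C$ depends on them. Suppose that some configuration has negative energy $J$. Take one with the fewest points $t_1<t_2<\cdots$, and let $a_i$ be its masses.

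\medskip
(1) \emph{Rounding.} If $K(t_i-t_j)\geq K(0)$ for some $i\neq j$, the energy is concave under transfer of mass between $t_i$ and $t_j$. One of the two points could then be removed without increasing the energy. Hence $K(t_i-t_j)<K(0)$ for $i\neq j$.

For large $M$ we have $K(t)\geq K(0)$ when $|t|\leq1/4$, because there $K(t)-K(0)\geq(c_0M-C)t^2$. The same holds when $|t|\leq3L$ and $\dist(t,\Delta)\geq1/4$. Consequently
\begin{equation}\label{hard}
0<|t_i-t_j|\leq3L\quad\Longrightarrow\quad\dist(t_i-t_j,\Delta\setminus\{0\})<1/4.
\end{equation}
Put $n_1=0$, and let $n_{i+1}-n_i\geq1$ be an integer nearest to $t_{i+1}-t_i$. Put $\sigma_i=t_i-n_i$. Then
\begin{equation}\label{lip}
|\sigma_i-\sigma_j|\leq\tfrac12|n_i-n_j|,\qquad\tfrac12|n_i-n_j|\leq|t_i-t_j|\leq\tfrac32|n_i-n_j|.
\end{equation}
We claim that
\begin{equation}\label{local}
|n_i-n_j|\leq2L\quad\Longrightarrow\quad n_i-n_j\in\Delta\ \mbox{ and }\ |\sigma_i-\sigma_j|<1/4.
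\end{equation}
This follows by induction on $j-i$. Consecutive points are covered by (\ref{hard}). In the inductive step, the triangle inequality gives $|\sigma_j-\sigma_i|<1/2$. So $n_j-n_i$ is the integer nearest to $t_j-t_i$, and (\ref{hard}) applies again.

\medskip
(2) \emph{Cutting.} Let $X=\{n_i\}$, and divide $\Z$ into blocks of $L$ consecutive integers. Call a block \emph{poor} if its intersection with $X$ meets at most two classes modulo $N$. The \emph{core} of a poor block is what remains after deleting $N$ integers at each end. Divide each core into $\ell$ intervals of $2\ell$ integers. Choose one of them on which $\sum a_i^2$ is smallest, and cut the line at its midpoint.

The cuts divide $X$ into \emph{pieces}. By (\ref{local}) and Lemma \ref{grids}, the part of $X$ in two consecutive blocks lies in a grid. Two such grids coincide if they overlap in a block that is not poor. Thus every piece lies in a grid, and so determines a sequence $w\geq0$. Let $\EC$ be the sum of $\EC(w)$ over the pieces.

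If $n_i$ lies in a core, its cell lies in the same poor block and is therefore sparse. Hence
\begin{equation}\label{cores}
\sum_{n_i\ {\rm in\ a\ chosen\ interval}}a_i^2\leq\frac1\ell\sum_{n_i\ {\rm in\ a\ core}}a_i^2\leq\frac{\EC}\ell.
\end{equation}

\medskip
(3) \emph{Pairs in different pieces.} We have $K(t)\geq-C\rme^{-\kappa|t|}$, so by (\ref{lip}),
$$K(t_i-t_j)\geq-CB^{-4|n_i-n_j|/N}.$$
If $n_i,n_j$ are separated by a cut and $|n_i-n_j|\leq\ell$, both lie in the chosen interval around that cut. By (\ref{cores}) and $2a_ia_j\leq a_i^2+a_j^2$, such pairs contribute at least $-C\EC/\ell$.

Now suppose that $n_i$ is within distance $n$ of a cut, and let $k$ be the index of its cell. Put $n'=\lfloor n/N\rfloor+2$. One of the cells $k\pm n'$ lies beyond the cut, so it has mass zero for the piece of $n_i$. By (\ref{chain}), $m_k\leq B^{n'}\sum_{|l-k|\leq n'}\delta_l$. Summing over cells and pieces gives
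$$\sum_{n_i\ {\rm within}\ n\ {\rm of\ a\ cut}}a_i^2\leq B^{2n'}(2n'+1)^2\EC\leq CB^{3n/N}\EC.$$
Each point has at most two others at distance exactly $n$. So the pairs in different pieces with $|n_i-n_j|=n$ contribute at least $-CB^{-n/N}\EC$. Summing over $n>\ell$, we find that all pairs in different pieces contribute at least
$$-C\left(\ell^{-1}+B^{-\ell/N}\right)\EC.$$

\medskip
(4) \emph{Pairs in the same piece.} For cells $k,l$ of one piece, put
$$D_{k,l}=\sum_{i\ {\rm in\ cell}\ k}\ \sum_{j\ {\rm in\ cell}\ l}a_ia_j(\sigma_i-\sigma_j)^2.$$
Let $D(n)$ be the sum of $D_{k,k+n}$ over all $k$ and all pieces. Within a piece we have $n_i-n_j\in\Delta$, where $\widetilde K_T'$ and $W$ vanish. For points in cells at distance $n$, Taylor's formula and (\ref{lip}) give
$$K(t_i-t_j)\geq k_T(n_i-n_j)-CB^{-4n}(\sigma_i-\sigma_j)^2.$$
If $n\leq\ell$, then $|n_i-n_j|<(\ell+1)N\leq2L$. By (\ref{local}), we may then add $c_0M(\sigma_i-\sigma_j)^2$ to the right side. The terms $k_T(n_i-n_j)a_ia_j$ of a piece add up to $Q_T(w)\geq\EC(w)$. Hence, for large $M$, the pairs in the same piece contribute at least
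$$\EC+(c_0M-C)\sum_{n=0}^{\ell}D(n)-C\sum_{n>\ell}B^{-4n}D(n).$$

It remains to bound $D(n)$. Let $n\geq1$ and $I=[k,k+n]$. There are two cases.
\begin{itemize}
\item[(a)] Some $l\in I$ has $m_l\leq\delta(I)$. Then $m_k,m_{k+n}\leq2B^n\delta(I)$ by (\ref{chain}), and (\ref{lip}) gives $D_{k,k+n}\leq Cn^2B^{2n}\delta(I)^2$.
\item[(b)] All $l\in I$ have $m_l>\delta(I)$. Then $m_km_{k+n}\leq4B^{2n}m_lm_{l+1}$ for $k\leq l<k+n$. Choose independently one point $i_l$ in each cell $l\in I$, with probabilities $a_i/m_l$. For $l\neq l'$ we have $D_{l,l'}=m_lm_{l'}\,\mathbb E(\sigma_{i_l}-\sigma_{i_{l'}})^2$. The Cauchy--Schwarz inequality gives
$$D_{k,k+n}\leq4nB^{2n}\sum_{l=k}^{k+n-1}D_{l,l+1}.$$
\end{itemize}
Summing over $k$ and over the pieces, we get
$$D(n)\leq Cn^4B^{2n}(\EC+D(1))\leq CB^{3n}(\EC+D(1)).$$

\medskip
Steps (3) and (4) together yield
$$J\geq\left(1-C\ell^{-1}-CB^{-\ell/N}\right)\EC+(c_0M-C)\sum_{n=0}^\ell D(n).$$
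For $\ell$ large and then $M$ large, the right side is nonnegative. This contradicts $J<0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{kernel}:}
Take a continuous function $G_0\geq0$ of bounded support on $[0,\infty)$, with $G_0\geq M+c_0^{-1}+1$ on $[0,3L]$. Fix an integer $\omega_1>\omega_W$. The function $G_0(t)\rme^{(\kappa-i\omega_1)t}$ is a continuous function of $\rme^{-t}\in[0,1]$. By the Weierstrass theorem, it is uniformly within $1/2$ of $\Psi(\rme^{-t})$ for some complex polynomial $\Psi$. Put
$$G(t)=\operatorname{Re}\left(\rme^{(-\kappa+i\omega_1)|t|}\Psi(\rme^{-|t|})\right)+\sum_{\mu\in\Theta_0}\epsilon_\mu\rme^{-\mu|t|},\qquad K_T=\widetilde K_T+GW,$$
where $\epsilon_{\bar\mu}=\overline{\epsilon_\mu}$ and $\sum|\epsilon_\mu|\leq1/2$. Then $|G(t)-G_0(|t|)|\leq\rme^{-\kappa|t|}$.

All frequencies of $G$ exceed $\omega_W$, so $K_T$ has no real exponent. For $\mu\in\Theta_0$, the coefficient of $\rme^{-\mu|t|}$ in $K_0$ is a nonconstant affine function of $\epsilon_\mu$, because $W$ has positive mean and $|\mu-\bar\mu|>\omega_W$. Choose the $\epsilon_\mu$ so that all these coefficients are nonzero. Let $\Theta\supset\Theta_0$ be the set of exponents occurring in $K_0$. Then $K_T$ has the required form, and $K_T(0)=\Lambda_0>0$.

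To prove (1), let $G_1$ be continuous and even, with values in $[0,c_0^{-1}]$, equal to $c_0^{-1}$ on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Proposition \ref{estimate} applies to $G-G_1$. Hence $J_{K_T}(g)\geq J_{G_1W}(g)\geq J_*(g)$ for $g\geq0$.

To prove (2), place the sequence given by Lemma \ref{tails}(3) on a grid. All differences lie in $\Delta$, where $W=0$ and $K_T=k_T$.
\hfill$\Box$

\section{The control sets}

We now encode open sets by kernels, and then treat the two singular cases in turn.

\subsection{Encoding an open set}

\begin{proposition}\label{code}
For each $d\geq1$ there are $\Theta$ and $W$ as in Theorem \ref{kernel} with the following property. For every open $U\subset\R^d$ there are exponential kernels
$$K^\tau(t)=\sum_{\mu\in\Theta}R_\mu(\tau)\rme^{-\mu|t|},\qquad\tau\in\R^d,$$
with $K^\tau(0)>0$, whose coefficients are polynomials of degree at most two without zeros in $\R^d$, such that:
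\begin{itemize}
\item[(1)] if $\tau\notin U$, then $K^\tau$ is strictly copositive;
\item[(2)] if $\tau\in U$, then some configuration with $W(t_i-t_j)=0$ for all $i,j$ has negative energy for $K^\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
We begin with a standard universal open set. Let $\mathcal B_1,\mathcal B_2,\dots$ be a computable list of the open balls of $\R^d$ with rational center and radius, in which each ball appears infinitely often. Let $\mathcal I_i$ be the set of $\beta\in\R$ for which the fractional part of $4^{i-1}\beta$ lies in $(\frac18,\frac12)$. Put
$$\mathcal W=\bigcup_i\mathcal B_i\times\mathcal I_i\subset\R^{d+1}.$$
Given $U$, write $U=\bigcup_{i\in\mathcal J}\mathcal B_i$ and set $\beta=\sum_{i\in\mathcal J}4^{-i}\in[0,\frac13]$. Then $\beta\in\mathcal I_i$ exactly when $i\in\mathcal J$. Hence $\tau\in U$ if and only if $\theta:=(\tau,\beta)\in\mathcal W$.

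Let $\mathcal R$ be the set of $(y_0,y)\in\N\times\Z^{d+1}$, $y_0\geq1$, such that the open ball with center $y/y_0$ and radius $1/y_0$ lies in some $\mathcal B_i\times\mathcal I_i$. If $\theta\notin\mathcal W$, then $\|y_0\theta-y\|\geq1$ on $\mathcal R$. If $\theta\in\mathcal W$, Dirichlet's theorem gives pairs with $\|y_0\theta-y\|<1/2$ and $y_0$ arbitrarily large. For large $y_0$ these pairs belong to $\mathcal R$.

The set $\mathcal R$ is recursively enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable set is Diophantine. So there are integer polynomials $P$, $Y_0$ and $Y=(Y_1,\dots,Y_{d+1})$ in some number $r$ of variables such that
$$\mathcal R=\{(Y_0(x),Y(x)):x\in\N_0^r,\ P(x)=0\}.$$
They do not depend on $U$. Let $D\geq1$ bound their degrees, and apply Theorem \ref{kernel}. A polynomial $P$ of degree at most $D$ defines a linear form $\hat P$ on $\R^\Xi$ with $\hat P(\xi(x))=P(x)$. Put
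$$N_\theta(\xi)=\left(\hat P(\xi)^2+\|\hat Y_0(\xi)\theta-\hat Y(\xi)\|^2\right)^{1/2},\qquad T_\theta(\xi)=N_\theta(\xi)^2-\tfrac14\hat 1(\xi)^2.$$

If $\tau\in U$, then $T_\theta(\xi(x))<0$ for some $x$. If $\tau\notin U$, then $N_\theta\geq|\hat1|$ on $\Gamma$, since either $|P(x)|\geq1$ or $(Y_0(x),Y(x))\in\mathcal R$. The seminorm $N_\theta$ has Lipschitz constant at most $C(1+\|\tau\|)$, where $C$ depends only on $d$. Thus, for $\tau\notin U$ and all $\xi$,
$$|\hat1(\xi)|\leq N_\theta(\xi)+C(1+\|\tau\|)\dist(\xi,\Gamma),$$
which implies
$$T_\theta(\xi)\geq-C(1+\|\tau\|^2)\dist(\xi,\Gamma)^2.$$
The norm of $T_\theta$ is at most $C(1+\|\tau\|^2)$ for every $\tau$. Hence, for a small rational $\epsilon>0$, the form $T=\epsilon T_\theta/(1+\|\tau\|^2)$ is safe whenever $\tau\notin U$, and $R_\mu(T)\neq0$ for all $\mu$ and $\tau$. Set $K^\tau=(1+\|\tau\|^2)K_T$. Since $K_T$ is affine in $T$, the coefficients of $K^\tau$ are quadratic in $\tau$.
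\end{proof}

\subsection{The case $\det A\neq0$ and $\tr A=0$}

\begin{theorem}\label{main1}
For every $d\geq1$ there are a Heisenberg group $\HB$ and a derivation $\DC$, with $\det A\neq0$ and $\tr A=0$, that have the following property. For every open set $U\subset\R^d$ there is a polynomial map $\tau\mapsto Z_\tau\in\fh$ of degree at most two, affine if $d=1$, such that the LCSs $\Sigma_\tau$ given by $\DC$, $Z_\tau$ and $\Omega=[0,1]$ satisfy the LARC and:
\begin{itemize}
\item[(1)] if $\tau\in U$, then $\Sigma_\tau$ has a unique control set with nonempty interior. It is the cylinder $\CC_0\times\R$ over the control set $\CC_0$ with nonempty interior of the induced Euclidean system;
\item[(2)] if $\tau\notin U$, then the control sets of $\Sigma_\tau$ are exactly the one-point subsets of the line $\ker\DC$;
\item[(3)] with the range $[0,\infty)$ in place of $[0,1]$, the system is controllable if and only if $\tau\in U$.
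\end{itemize}
\end{theorem}

\begin{proof}
Take $K=K^\tau$ from Proposition \ref{code}, and use (\ref{data}) with $\gamma=0$, $\eta=0$ and $\alpha=0$. The group and the derivation depend only on $\Theta$, and $\ker\DC$ is the center. In general we take $b_\mu=1$ and $c_\mu=R_\mu(\tau)$. If $d=1$, we instead factor the complex polynomial $R_\mu(\tau)$ into two affine factors $b_\mu(\tau)c_\mu(\tau)$, and use the conjugate factors for $\bar\mu$.

In the coordinate $y=z+\frac12p\cdot q$, the system (\ref{lcs}) reads
$$\dot p=-Fp+ub,\qquad\dot q=Fq+uc,\qquad\dot y=u\,c\cdot p.$$
For a trajectory with $p(0)=0$ this gives
\begin{equation}\label{gain}
y(t)-y(0)=\tfrac12J_K(u\mathbf 1_{[0,t]}).
\end{equation}

(1) By Lemma \ref{loops} and (\ref{gain}), there are loops that move the fiber $\{0\}\times\R$ up and loops that move it down. Multiplying a loop by $s\in[0,1]$ multiplies its displacement by $s^2$. Since loops can also be repeated, any two points of this fiber can be joined.

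The flow of each control maps fibers onto fibers. Hence $\OC^\pm(e)=\OC_0^\pm(0)\times\R$, where $\OC_0^\pm$ are the orbits of the Euclidean system. By Proposition \ref{brammer}, these sets are neighborhoods of $e$. So
$$\overline{\OC^+(e)}\cap\OC^-(e)=\CC_0\times\R$$
is a control set. Any control set with nonempty interior projects into $\CC_0$, and so equals $\CC_0\times\R$ by maximality.

(2) Let $x=(p_0,q_0,y_0)$ belong to a control set $\CC$. By Definition \ref{cs}, we can stay in $\CC$ for one unit of time and then return arbitrarily close to $x$. So there are controls $u_k$ on intervals $[0,t_k]$, with $t_k\geq1$, whose trajectories $(p_k,q_k,y_k)$ start at $x$ and have endpoints tending to $x$.

Extend $u_k$ periodically, and let $\bar p_k$ be the periodic solution of the first equation. Then
$$\bar p_k(t)-p_k(t)=\rme^{-Ft}(1-\rme^{-Ft_k})^{-1}(p_k(t_k)-p_0),$$
which tends to zero in $L^1[0,\infty)$. Since $y_k(t_k)-y_0\to0$, it follows that
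$$\epsilon_k:=\int_0^{t_k}u_k\,c\cdot\bar p_k\,dt\longrightarrow0.$$
The solution starting at $p=0$ approaches $\bar p_k$ exponentially fast. Thus, for fixed $k$ and $j\to\infty$, formula (\ref{gain}) and strict copositivity give
$$2j\epsilon_k+O(1)=J_K(u_k\mathbf 1_{[0,jt_k]})\geq j\,J_*(u_k\mathbf 1_{[0,t_k]}).$$
Hence $J_*(u_k\mathbf 1_{[0,t_k]})\leq2\epsilon_k\to0$. By (\ref{variance}), the integrals of $u_k$ over subintervals of $[0,t_k]$ of length $1/2$ tend to zero uniformly. Variation of constants now gives
$$p_k(t_k)=\rme^{-Ft_k}p_0+o(1),\qquad q_0=\rme^{-Ft_k}q_k(t_k)+o(1).$$
In the maximum norm, $\|\rme^{-Ft_k}\|\leq\|\rme^{-F}\|<1$. Therefore $p_0=q_0=0$, and $\CC\subset\ker\DC$.

By (\ref{gain}), every point reachable from $(0,0,y_0)$ has $y\geq y_0$. So $\CC$ is a single point. Conversely, each point of $\ker\DC$ is an equilibrium for $u=0$, and hence lies in a control set.

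(3) For the range $[0,\infty)$ the sets $\OC_0^\pm(0)$ are cones and neighborhoods of the origin, so they are the whole space. If $\tau\in U$, the argument of (1) gives $\OC^\pm(e)=\HB$. If $\tau\notin U$, then $\OC^+(e)\subset\{y\geq0\}$ by (\ref{gain}).
\end{proof}

By Lemma \ref{open}, a set that is not open cannot be obtained in this way from any continuous family satisfying the LARC. We record what the theorem excludes.

\begin{corollary}
Let $\HB$ and $\DC$ be given by Theorem \ref{main1} for $d=1$. Let $\mathcal Z$ be the set of $Z\in\fh$ for which the system with range $[0,1]$ has a control set with nonempty interior.
\begin{itemize}
\item[(1)] The set $\mathcal Z$ is not semialgebraic, nor definable in any o-minimal expansion of the real field. Some straight line leaves $\mathcal Z$ exactly on a Cantor set of positive length.
\item[(2)] The derivation $\DC$ can be taken with computable entries, and there are $Z_0,Z_1$ with computable entries such that no algorithm decides, given $j\in\N$, whether $Z_0+jZ_1\in\mathcal Z$.
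\end{itemize}
\end{corollary}

\begin{proof}
For (1), let $U$ be the complement of such a Cantor set. For (2), let $U$ be the union of the intervals $(j-\frac12,j+\frac12)$ over a recursively enumerable set of integers that is not recursive. When $j$ is enumerated at stage $s$, put into $\mathcal J$ the first index larger than $s$ at which its interval is listed. Then $\mathcal J$ is decidable and $\beta$ is computable. All the free constants of the construction, including the coefficients of $\Psi$ and the $\epsilon_\mu$, can be chosen with rational real and imaginary parts. The remaining numbers are obtained from these, from $\beta$ and from $\pi$ by algebraic operations, exponentials and logarithms, so they are computable.
\end{proof}

\subsection{The case $\det A=0$ and $\tr A\neq0$}

We return to a control range with zero in its interior. Shifting the control by $u_*$ makes it nonnegative. Copositivity therefore governs the control set near the end of the curve of equilibria, taken modulo $\ker\DC$ as in \cite{DDR}.

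\begin{theorem}\label{main2}
For every $d\geq1$ there are a Heisenberg group $\HB$ and a matrix $A$, with $\det A=0$ and $\tr A>0$, that have the following property. For every open set $U\subset\R^d$ there are derivations $\DC_\tau$ with block $A$, control vectors $Z_\tau$ and parallel straight lines $\mathcal L_\tau\subset\HB$, all given by polynomials of degree at most two in $\tau\in\R^d$, such that for $\Omega=[-1,1]$:
\begin{itemize}
\item[(1)] the LCS given by $\DC_\tau$ and $Z_\tau$ satisfies the ad-rank condition, and the control set $\CC_\tau$ containing the identity is open;
\item[(2)] $\CC_\tau\cap\mathcal L_\tau\neq\emptyset$ if and only if $\tau\in U$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $K^\tau$ from Proposition \ref{code}, and a number $\gamma$ larger than the real parts of its exponents. Put
$$K(t)=K^\tau(t)+\rme^{-\gamma|t|}W(t).$$
This is an exponential kernel whose only real exponent is $\gamma$, and $K(0)>0$. By Proposition \ref{code}, it is copositive if and only if $\tau\notin U$.

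Use (\ref{data}) for $K$, with this $\gamma$, with $b_\mu=1$, and with $c_\mu$ equal to the coefficients of $K$. The eigenvalues of $A$ have nonnegative real parts. The real ones are $0$ and $2\gamma$, and they belong to the coordinates $p_\gamma$ and $q_\gamma$. Define $\vv^*=(p^*,q^*)$ by
$$p^*_\mu=\frac1{\gamma-\mu}\quad(\mu\neq\gamma),\qquad p^*_\gamma=0,\qquad q^*_\mu=\frac{c_\mu}{\gamma+\mu},$$
and complete the definition of the system by
$$\eta(\vv)=c'\cdot p'-q_\gamma,\qquad\alpha=-\eta(\vv^*).$$
In the coordinate $y=z+\frac12p'\cdot q'-\frac12p_\gamma q_\gamma$, equation (\ref{lcs}) gives
$$\dot y=2\gamma y+(1+u)\eta(\vv)+u\alpha.$$
Put $f=1+u\in[0,2]$, $\tilde\vv=\vv-\vv^*$ and $\tilde y=y+\eta(\vv^*)/(2\gamma)$. Then $(\tilde p',\tilde q')$ satisfies (\ref{prime}), and
$$\dot p_\gamma=u,\qquad\dot{\tilde q}_\gamma=2\gamma\tilde q_\gamma+fc_\gamma,\qquad\dot{\tilde y}=2\gamma\tilde y+f\,\eta(\tilde\vv).$$
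Let
$$\mathcal L_\tau=\{\tilde p'=0,\ \tilde q'=0,\ p_\gamma=0,\ \tilde y=0\}.$$
In the original coordinates $(\vv,z)$, this is a straight line parallel to the $q_\gamma$-axis. All the data are polynomials of degree at most two in $\tau$.

(1) A left eigenvector of $\DC_\tau$ with nonzero $z$-component would have eigenvalue $2\gamma$. Evaluating the eigenvector equation on the $q_\gamma$-axis, where $\eta\neq0$, rules this out. So the left eigenvectors are multiples of the coordinates $p_\mu$ and $q_\mu$, and none of them vanishes on $Z_\tau$. By the Hautus test, the ad-rank condition holds.

Thus $\OC^\pm(e)$ are open neighborhoods of $e$. The control $u=0$ expands the fiber $\{0\}\times\R$, so this whole fiber lies in $\OC^+(e)$. Proposition \ref{brammer} then gives $\OC^+(e)=\HB$. Hence $\CC_\tau=\OC^-(e)$, which is open.

In the coordinates $(p,q,y)$, the system is invariant under translations of $p_\gamma$. Since $\OC^-(e)$ contains a neighborhood of $e$, it contains the whole $p_\gamma$-axis.

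(2) Consider a trajectory on $[0,\infty)$ with $\tilde p'(0)=0$ and with $\tilde q_\gamma$ bounded. Then
\begin{equation}\label{bounded}
\tilde p'(t)=\int_0^t\rme^{(\gamma-F)(t-s)}b'f(s)\,ds,\qquad\tilde q_\gamma(t)=-c_\gamma\int_t^\infty\rme^{-2\gamma(s-t)}f(s)\,ds.
\end{equation}
With $g=\rme^{-\gamma t}f$, it follows that
$$\frac d{dt}\left(\rme^{-2\gamma t}\tilde y\right)=g(t)\left(\int_0^t\sum_{\mu\neq\gamma}c_\mu\rme^{-\mu(t-s)}g(s)\,ds+\int_t^\infty c_\gamma\rme^{-\gamma(s-t)}g(s)\,ds\right).$$
Integrating, we obtain
\begin{equation}\label{value}
\lim_{t\to\infty}\rme^{-2\gamma t}\tilde y(t)=\tilde y(0)+\tfrac12J_K(g).
\end{equation}

Suppose that $\tau\notin U$. From every point of $\OC^-(e)$ there is a bounded trajectory: go to $e$ and stay there. If the point has $\tilde p'=0$, then (\ref{value}) gives $\tilde y=-\frac12J_K(g)\leq0$. Since $\OC^-(e)$ is open, the inequality is strict. So $\CC_\tau$ misses $\mathcal L_\tau$.

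Suppose that $\tau\in U$. Let $\mathcal F$ be the set of piecewise constant $f:[0,\infty)\to[0,2]$ that are eventually equal to $1$ and steer $(p',q')$ from its value on $\mathcal L_\tau$ to zero, where it then stays. The set $\mathcal F$ is convex. By Proposition \ref{brammer}, applied to (\ref{prime}), it contains some $f_0$. We reach the identity from a point of $\mathcal L_\tau$ as follows.
\begin{itemize}
\item[(a)] Let $f_\pm$ be the loops of Lemma \ref{loops}. For large $s$, the functions $f_\pm+f_0(\cdot-s)$ belong to $\mathcal F$. After multiplication by $\rme^{-\gamma t}$, they converge in $L^1$ to $\rme^{-\gamma t}f_\pm$ as $s\to\infty$. So $J_K(\rme^{-\gamma t}f)$ takes both signs on $\mathcal F$. By convexity of $\mathcal F$, it vanishes for some $f\in\mathcal F$.
\item[(b)] Apply this $f$ at the point of $\mathcal L_\tau$ whose coordinate $\tilde q_\gamma$ is given by (\ref{bounded}) for $t=0$. Then $q_\gamma$ stays bounded, and $\rme^{-2\gamma t}y\to0$ by (\ref{value}).
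\item[(c)] For large $t$ we have $u=0$, $p'=q'=0$ and $\dot q_\gamma=2\gamma q_\gamma$. Boundedness forces $q_\gamma=0$. Then $\dot y=2\gamma y$, and (b) forces $y=0$.
\end{itemize}
The trajectory has reached the $p_\gamma$-axis, which lies in $\OC^-(e)$. Hence its initial point belongs to $\CC_\tau\cap\mathcal L_\tau$.
\end{proof}

\begin{remark}
By \cite[Theorem 3.10 and Proposition 3.1]{ADZ}, the set $\CC_\tau$ is the only control set with nonempty interior. Theorem \ref{main2} thus concerns its shape, and makes no claim that existence is hard to decide when $u_*<0<u^*$. The one-sided range is essential to our proof of Theorem \ref{main1}: on inputs of both signs, the sign of $J_K$ is read from the Fourier transform of $K$, which is a rational function. The groups in both theorems have very large dimension, and we do not know the smallest dimension in which every open subset of $\R$ occurs.
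\end{remark}

\begin{thebibliography}{99}

\bibitem{ADZ} V. Ayala, A. Da Silva and G. Zsigmond, \emph{Control sets of linear systems on Lie groups}, NoDEA Nonlinear Differential Equations Appl. 24 (2017). Numbering as in arXiv:1412.3179.

\bibitem{AT} V. Ayala and J. Tirao, \emph{Linear control systems on Lie groups and controllability}, Proc. Sympos. Pure Math. 64 (1999), 47--64.

\bibitem{BHHKP} P. Bell, V. Halava, T. Harju, J. Karhum\"aki and I. Potapov, \emph{Matrix equations and Hilbert's tenth problem}, Internat. J. Algebra Comput. 18 (2008), 1231--1241.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, \emph{The boundedness of all products of a pair of matrices is undecidable}, Systems Control Lett. 41 (2000), 135--140.

\bibitem{Br} R. F. Brammer, \emph{Controllability in linear autonomous systems with positive controllers}, SIAM J. Control 10 (1972), 339--353.

\bibitem{CK} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, 2000.

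\bibitem{DS} A. Da Silva, \emph{Open reachable sets and control sets for linear control systems on Lie groups}, arXiv:2612.26591.

\bibitem{DDR} A. Da Silva, O. Duman and A. F. Penagos Rojas, \emph{A complete classification of control sets for singular linear control systems on the Heisenberg group}, arXiv preprint, October 2025.

\bibitem{DR} A. Da Silva and A. F. Penagos Rojas, \emph{Weak condition for the existence of control sets with a nonempty interior of linear control systems on nilpotent groups}, arXiv:2311.07364.

\bibitem{DJ} M. Dath and P. Jouan, \emph{Controllability of linear systems on generalized Heisenberg groups}, arXiv:1510.04224.

\bibitem{Eb} Y. Ebihara, N. Sebe, H. Waki, D. Peaucelle, S. Tarbouriech, V. Magron and T. Hagiwara, \emph{Induced norm analysis of linear systems for nonnegative input signals}, arXiv:2402.01288.

\bibitem{Jo} P. Jouan, \emph{Equivalence of control systems with linear systems on Lie groups and homogeneous spaces}, ESAIM Control Optim. Calc. Var. 16 (2010), 956--973.

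\bibitem{Ka} M. Kawski, \emph{The complexity of deciding controllability}, Systems Control Lett. 15 (1990), 9--14.

\bibitem{Kr} A. J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control 12 (1974), 43--52.

\bibitem{Lo} J. L\"ofberg, \emph{The global asymptotic stability problem for linear MPC is undecidable}, arXiv:2609.09930.

\bibitem{Ma} L. Markus, \emph{Controllability of multi-trajectories on Lie groups}, Lecture Notes in Math. 898, Springer, 1981, 250--265.

\bibitem{Mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{MS} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. 17 (1965), 533--540.

\bibitem{MK} K. G. Murty and S. N. Kabadi, \emph{Some NP-complete problems in quadratic and nonlinear programming}, Math. Programming 39 (1987), 117--129.

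\bibitem{SY} S. H. Saperstone and J. A. Yorke, \emph{Controllability of linear oscillatory systems using positive controls}, SIAM J. Control 9 (1971), 253--262.

\bibitem{So} E. D. Sontag, \emph{Controllability is harder to decide than accessibility}, SIAM J. Control Optim. 26 (1988), 1106--1118.

\end{thebibliography}

\end{document}
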